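# Fluctuating Worker Speeds Turn Gradient Noise into Bias: A Tight Lower Bound for Asynchronous Federated SGD on Vertically Partitioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning each party trains the weights of its own features, and asynchronous algorithms let fast parties keep updating while slow ones finish. Gu et al. (2020) bounded the number of epochs needed by their asynchronous SGD algorithm, AFSGD-VP. The leading term of their bound is $\kappa\eta$ times that of synchronous SGD, where $\kappa$ is the condition number and $\eta$ bounds the number of updates by one worker in an epoch. Since asynchrony usually leaves the leading stochastic term unchanged, this factor looks like an artifact of the proof. We show that it is necessary. For $q\ge4$ workers, $2\le\eta\le\kappa$ and $\kappa$ above an absolute constant, the worst-case epoch complexity at small accuracy $\epsilon$ is $\Theta\big(\frac{\kappa\eta qG}{\mu\epsilon}\log\frac1\epsilon\big)$, where $\mu$ is the strong convexity constant and $G$ measures the noise. The factor $\kappa$ appears already for two workers and $\eta=2$. The lower bound uses no stale information and survives iterate averaging and $1/k$ learning rates. It comes from a cascade of ratchets in which changes of speed convert zero-mean noise into a bias. When the speeds are unequal but steady, both factors disappear.

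## 1 Introduction

Organizations often hold different attributes of the same individuals and wish to fit a joint model without pooling their records. Their computing resources are rarely equal, and a synchronous method runs at the pace of the slowest one. Gu et al. (2020) therefore proposed AFSGD-VP, in which each worker repeatedly draws a sample and updates its own block of weights without waiting. An epoch ends once every worker has updated. As $\epsilon\to0$, their convergence theorem asks for

$$(4+o(1))\,\frac{\kappa\eta\,qG}{\mu\epsilon}\log\frac{2\Delta}{\epsilon}\tag{1}$$

epochs to reduce an initial gap $\Delta$ to $\epsilon$. Synchronous SGD with averaging needs no factor $\kappa\eta$.

There are several other upper bounds for vertical learning with asynchronous or unequal workers (Chen et al., 2020; Zhang et al., 2021; Castiglia et al., 2022). In the other direction, the classical $\Omega(1/\epsilon)$ bound for stochastic optimization (Agarwal et al., 2012) involves neither $\kappa$ nor $\eta$, and the bound of Sun and Ye (2021) concerns noiseless cyclic coordinate descent. For ordinary SGD, bounded delays affect only lower-order terms (Arjevani et al., 2020; Stich and Karimireddy, 2020). On horizontally partitioned data, unequal speeds reweight the objective and must be corrected (Wang et al., 2020; Mahran et al., 2026). On vertically partitioned data they do not, since every block gradient vanishes at the optimum. They act instead as a time-varying preconditioner, and An and Huo (2026) study how fast such a preconditioner must stabilize to preserve the central limit theorem for averaged SGD.

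However, to our knowledge no lower bound shows that any part of the factor $\kappa\eta$ in (1) is needed. We construct an instance that needs all of it. The construction borrows two ideas. One is that a jump in curvature shifts the mean of SGD, which Woodworth et al. (2020) and Glasgow et al. (2022) used against local SGD. The other is the Brownian ratchet of statistical physics, in which periodic modulation turns noise into directed motion (Reimann, 2002). We show that the order of updates alone can drive such a ratchet, and that ratchets can be stacked so that each amplifies the one before. Our contributions are the following.

1. We prove an error lower bound of order $\gamma qG\kappa\min\{\eta,\kappa^{m-1}\}$ at learning rate $\gamma$, for each fixed $m$ and all $q\ge2m$. The error is a bias, so averaging does not remove it.
2. We prove an upper bound under the same assumptions. Together they show that (1) is tight in all of its parameters when $q\ge4$ and $2\le\eta\le\kappa$.
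3. We show that steady speeds give error $O(\gamma qG)$, however unequal they are.

**Notations.**

- $q$, $l$: the numbers of workers and samples.
- $\nabla_\ell$: the gradient in the block of worker $\ell$.
- $w_t$, $w^k$: the model after $t$ updates and after $k$ epochs.
- $\psi(t)$: the worker that makes update $t$.
- $\kappa=L_{\max}/\mu$: block smoothness divided by strong convexity.
- $G$: a bound on squared block gradients at the optimum.
- $\eta$: the imbalance bound, called $\eta_1$ by Gu et al.
- $x_+=\max\{x,0\}$.

## 2 Asynchronous Federated SGD and a Hard Instance

This section states the problem, recalls the algorithm, and then describes the instance.

### 2.1 Problem Statement

We minimize $f=\frac1l\sum_{i=1}^lf_i$, where the coordinates of $w$ are divided among $q$ workers. The minimizer is $w^*$ and $f^*=f(w^*)$. The main example is a regularized linear model,

$$f_i(w)=\mathcal L(w^\top x_i,y_i)+\frac\mu2\|w\|^2.\tag{2}$$

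> **Goal:** *Determine, up to constant factors, how many epochs AFSGD-VP needs in the worst case as the target accuracy tends to zero.*

### 2.2 Brief Review of AFSGD-VP

At update $t$, worker $\psi(t)$ draws a uniform index $i_t$, independently of the past. It computes $g_t=\nabla_{\psi(t)}f_{i_t}(\widehat w_t)$ and subtracts $\gamma g_t$ from its block. Here $\widehat w_t$ is $w_t$ with a set $D(t)$ of earlier updates left out. The masking protocol of Gu et al. returns exact inner products and does not affect the iterates.

The *schedule* $(\psi(t),D(t))$ may depend on $i_0,\dots,i_{t-1}$. We call it *fixed* if it does not.

Let $K(t)$ be the shortest interval of updates that starts at $t$ and contains every worker. The epochs are $K(t_0),K(t_1),\dots$, where $t_0=0$ and $t_{k+1}=t_k+|K(t_k)|$. We put $w^k=w_{t_k}$.

The original algorithm has a constant learning rate. Our lower bound allows a deterministic rate $\gamma_k$ in epoch $k$, subject to

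$$0<\gamma_0\le 2/L_{\max},\qquad 0\le\gamma_{k+1}^{-1}-\gamma_k^{-1}\le2\mu.\tag{3}$$

This includes constant rates, and the rates $\gamma_k=a/(\mu(k+k_0))$ with $a\ge1/2$ and $k_0\ge a\kappa/2$.

### 2.3 Structure of the Hard Instance

Fix a depth $m\ge1$. The construction uses constants $P_1,\dots,P_m\ge1$ and $\alpha_1,\dots,\alpha_{m-1},\theta\in(0,1)$. They depend only on $m$ and are chosen in Appendix A. Put

$$\Lambda=\frac{\theta^2L_{\max}}2,\qquad \lambda=\frac\mu\Lambda,\qquad N=\Big\lfloor\min\big\{(\eta/2)^{1/(m-1)},\ \theta^4\kappa\big\}\Big\rfloor,$$

with $N=1$ if $m=1$. Also put

$$\nu_0=\theta^2,\qquad \nu_j=\alpha_j/N\quad(1\le j<m),\qquad \nu_m=\lambda/\theta.$$

#### 2.3.1 Data

There are $2m$ workers $A_1,B_1,\dots,A_m,B_m$. Worker $A_j$ holds a scalar weight $u_j$, and $B_j$ holds $v_j$. In addition $B_1$ holds $v_0$, and $B_m$ holds a weight $z$ that occurs only in the regularizer. Define the residuals

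$$r_j=\theta\sqrt{\nu_{j-1}}\,v_{j-1}-u_j-\theta v_j\qquad(1\le j\le m).$$

A sample is specified by the affine form $e_i(w)=y_i-w^\top x_i$. We take the $4m+4$ forms

$$\pm r_j,\quad \pm\sqrt{\nu_j}\,v_j\quad(1\le j\le m),\qquad (\pm\theta v_0\pm b)/\sqrt2,$$

and consider two cases.

- **Case H (squared hinge).** Add a second copy of the form $r_1$, and let $f_i=\frac{\Lambda l}2(e_i)_+^2+\frac\mu2\|w\|^2$.
- **Case R (ridge regression).** Let $f_i=\frac{\Lambda l}4e_i^2+\frac\mu2\|w\|^2$.

Up to an additive constant, $f=\Lambda F+\frac\mu2\|w\|^2$, where

$$F=\frac12\sum_{j=1}^mr_j^2+\frac12\sum_{j=0}^m\nu_jv_j^2+\frac12(r_1)_+^2\tag{4}$$

and the last term is absent in Case R. Thus $w^*=0$. Only the $v_0$-coordinate of $\nabla f_i(0)$ can be nonzero, and we choose $b$ so that $\max_i|\partial_{v_0}f_i(0)|^2=G$. Initially $z=\sqrt{2\Delta/\mu}$ and all other weights are zero.

#### 2.3.2 Schedule

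No read is stale. The updates are arranged in nested rounds.

- A *level-1 round* is $a$ updates of $A_1$ followed by one update of $B_1$.
- For $j\ge2$, a *level-$j$ round* is $N$ level-$(j-1)$ rounds, then $a$ updates of $A_j$, then one update of $B_j$.

Each round has its own $a\in\{1,2\}$. The schedule is a sequence of level-$m$ rounds, and these are exactly the epochs.

Every round in epoch $k$, at any level, is assigned the *duration* $h_k=\Lambda\gamma_k$. For a set $I$ of consecutive rounds of one level, $|I|$ denotes the sum of their durations. Each round is *on* or *off*, and the values of $a$ are set from the top level downwards.

1. All level-$m$ rounds are on. A level-$(j-1)$ round is on exactly when the level-$j$ round containing it is on and has $a=1$.
2. Rounds that are off have $a=1$.
3. Each maximal run of on rounds of level $j$ is cut into *phases*. A phase is complete as soon as its duration reaches $P_j$, and the last phase of a run may be incomplete. Successive phases use $a=1,2,1,2,\dots$.

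In Case H this defines a fixed schedule. In Case R we change rule 3 at level 1 only: an on round has $a=2$ exactly when $\widetilde U_1>0$ at its start. Here $\widetilde U_1$ is a running weighted sum of past sample noise, defined in Appendix A.

#### 2.3.3 More Workers

For $q>2m$ we use $n=\lfloor q/2m\rfloor$ copies on disjoint groups of workers and keep a single weight $z$. The loss in $f_i$ is the sum of the $i$-th losses of the copies. Each spare worker holds a weight that starts at zero and occurs only in the regularizer. An epoch consists of one update by each spare worker, followed by one level-$m$ round of each copy.

## 3 Theoretical Analyses

We give the convergence results first and then their consequences for the epoch complexity. The three theorems are proved in the Appendix.

### 3.1 Convergence Analyses

#### 3.1.1 Preliminaries

**Assumption 1 (Strong convexity).** Every $f_i$ is $\mu$-strongly convex.

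**Assumption 2 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz. Every $\nabla_\ell f_i$ is $L_{\max}$-Lipschitz in block $\ell$, where $L_{\max}\le L$.

**Assumption 3 (Noise at the optimum).** $\|\nabla_\ell f_i(w^*)\|^2\le G$ for all $i$ and $\ell$, where $G>0$.

**Assumption 4 (Bounded imbalance).** Every $K(t)$ exists and contains at most $\eta$ updates of each worker.

**Assumption 5 (Bounded staleness).** $D(t)\subseteq\{t-\tau,\dots,t-1\}$.

Gu et al. impose the bound in Assumption 3 at every $w$. No strongly convex function on $\mathbb R^d$ satisfies that condition (see Nguyen et al., 2018). We therefore impose it only at $w^*$, and check in Theorem 2 that the rate (1) remains valid.

#### 3.1.2 Difficulties

We describe informally the three obstacles that shape the construction.

**Creating a costly bias.** A jump in curvature shifts the mean of $r_1$, but this is a steep direction and the shift costs only $O(\gamma G)$. The schedule transfers the effect to a flat direction. While $A_1$ makes $a$ updates for each update of $B_1$, the mean gradient accumulated by $B_1$ is proportional to $1/a$ times the change in the mean of $r_1$. That mean moves one way while $a=1$ and moves back while $a=2$. The two contributions to $v_1$ therefore do not cancel.

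**Gaining the factor $\eta$.** A fast worker injects more noise, but it also damps noise faster. We use fast workers to drive slow ones. Switching level $j$ on and off makes $v_j$ oscillate. Since $v_j$ has curvature of order $1/N$, a gradient of size $s$ moves it by about $Ns$, and this moves $r_{j+1}$ by about $\sqrt N s$. The next pair of workers turns that oscillation into a steady push. Each further level thus multiplies the error by order $N$.

**Controlling feedback.** Each level also acts on the level that drives it. The small constant $\theta$ keeps this feedback small, uniformly in $\kappa$, $\eta$ and time.

#### 3.1.3 Lower Bound

**Theorem 1.** *For every $m\ge1$ there are constants $c>0$ and $\kappa_0$, depending only on $m$, with the following property. Let $q\ge2m$, $\eta\ge2$, $\kappa\ge\kappa_0$ and $\Delta\ge\eta qG/\mu$, and let the learning rates satisfy (3). In both Case H and Case R, the instance of Section 2.3 satisfies Assumptions 1–5 with $L=L_{\max}$ and $\tau=0$, and $f(w^0)-f^*=\Delta$. For every $T$ and every convex combination $\bar w$ of $w^0,\dots,w^T$ with deterministic weights,*

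$$\mathbb Ef(\bar w)-f^*\ \ge\ f(\mathbb E\bar w)-f^*\ \ge\ c\Big(\Delta\prod_{k<T}(1-\mu\gamma_k)^2+\gamma_T\,qG\,\kappa\min\{\eta,\kappa^{m-1}\}\Big).$$

**Remark 1.** Taking $m=1$ shows that two workers whose speed ratio alternates between 1 and 2 lose a factor $\kappa$. Taking $m=2$ gives the factor $\kappa\eta$ for $\eta\le\kappa$. The objective and the starting point do not depend on the learning rates, although the schedule does.

**Remark 2.** With one copy the instance has exactly the form (2). Summing several copies is needed only for the factor $q$.

#### 3.1.4 Matching Upper Bound

Let $H=\eta q+\tau$ and $\bar\gamma=\mu^2/(150H^2L^3)$.

**Theorem 2.** *Under Assumptions 1–5, if $f(w^0)-f^*\le\Delta$ and the learning rate is a constant $\gamma\le\bar\gamma$, then*

$$\mathbb Ef(w^T)-f^*\le(1-\gamma\mu/2)^T\Delta+20\,\gamma qG\,\kappa\eta.$$

**Remark 3.** This is essentially the bound of Gu et al., and the proof adapts their descent argument. We include it so that the upper and lower bounds concern the same class of problems.

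#### 3.1.5 Steady Speeds

**Theorem 3.** *In the setting of Theorem 2, suppose that worker $\ell$ makes exactly $n_\ell$ updates in every epoch. Let $T\ge2/(\gamma\mu)$, and let $\bar w$ be the average of $w^0,\dots,w^{T-1}$ with weights proportional to $(1-\gamma\mu/2)^{-k}$. Then*

$$\mathbb Ef(\bar w)-f^*\le(1-\gamma\mu/2)^T\Delta+\tfrac32\gamma qG.$$

**Remark 4.** The $n_\ell$ may range from 1 to $\eta$, and the same average is covered by Theorem 1. The loss in Theorem 1 is therefore caused by the changes in speed.

### 3.2 Complexity Analysis

Fix the parameters of Assumptions 1–5 and a gap $\Delta\ge\eta qG/\mu$. Let $T(\epsilon)$ be the least $T$ for which some constant rate $\gamma\le2/L_{\max}$ and some deterministic averaging weights on $w^0,\dots,w^T$ give expected error at most $\epsilon$. The guarantee must hold for all admissible problems and schedules with initial gap at most $\Delta$.

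**Corollary 1.** *If $q\ge4$, $\kappa\ge\kappa_0$ and $2\le\eta\le\kappa$, then for all sufficiently small $\epsilon$,*

$$T(\epsilon)=\Theta\Big(\frac{\kappa\eta\,qG}{\mu\epsilon}\log\frac\Delta\epsilon\Big),$$

*with absolute constants. The same holds for $q\ge2m$ and $2\le\eta\le\kappa^{m-1}$, with constants depending on $m$. For steady speeds, $O\big(\frac{qG}{\mu\epsilon}\log\frac\Delta\epsilon\big)$ epochs suffice.*

*Proof.* Theorem 1 forces $\gamma\le\epsilon/(cqG\kappa\eta)$ and $c\Delta(1-\mu\gamma)^{2T}\le\epsilon$. Since $\mu\gamma\le1/2$, the second condition gives $T\ge\log(c\Delta/\epsilon)/(4\mu\gamma)$. For the upper bounds take $\gamma=\epsilon/(40qG\kappa\eta)$ in Theorem 2 and $\gamma=\epsilon/(3qG)$ in Theorem 3. ∎

In the same range, decreasing rates that satisfy (3) can save at most the logarithm. If $\gamma_0\ge1/(\mu T)$, then $\gamma_T\ge1/(3\mu T)$. Otherwise the product in Theorem 1 is at least $e^{-4}$. In either case the error is $\Omega(\min\{\Delta,\kappa\eta qG/(\mu T)\})$.

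Gu et al. summarize their theorem as a rate $O(\epsilon^{-1/2}\log\frac1\epsilon)$. Expanding their formula at $\epsilon=0$ gives (1) instead, and Corollary 1 confirms that the faster rate is unattainable.

## 4 Conclusion

We showed that the leading term in the known bound for AFSGD-VP is tight for $q\ge4$ and $2\le\eta\le\kappa$. Changes in worker speed can turn sampling noise into a bias that multiplies the error by $\kappa\eta$, even with fresh reads. Fixing each worker's number of updates per epoch removes this loss.

The result has limits. Our constants are very small, so it is a statement about worst-case scaling. The fixed-schedule instance uses a jump in curvature at the optimum and does not settle the case of logistic regression. The bound does not apply to the SVRG and SAGA variants, whose noise vanishes at the optimum. We leave open the dependence on $\eta$ for two or three workers, the case of very large $\eta$ at fixed $q$, and learning rates outside (3).

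## Appendix

### Appendix A: Proof of Theorem 1

We first rescale the algorithm and compare it with a model that has no feedback (Lemmas 1 and 2). We then estimate the mean of the model (Lemmas 3–5). Until the final step we consider one copy.

Throughout, $C$ denotes constants that depend only on $m$ and not on $\theta$, and $\|x\|_2=(\mathbb E|x|^2)^{1/2}$. Lemma 5 chooses $P_j$, $\alpha_j$ and a number $h_*\le1/2$ without reference to $\theta$. We then take $\theta$ sufficiently small, and in particular $\theta^2\le h_*$, $2\theta\le\alpha_j$ and $3l\theta^2\le1$. Finally we set $\kappa_0=2\theta^{-5}$. Since $\lambda=2/(\theta^2\kappa)$ and $N\le\theta^4\kappa$, these choices give $N\ge1$ and

$$h_k\le\theta^2,\qquad\lambda\le\theta^3,\qquad\nu_m\le\theta^2,\qquad\lambda\le\theta\nu_j\le\theta\quad(0\le j\le m).\tag{5}$$

Write $\partial_{v_0}f_i(0)=\Lambda\sigma\xi_i$, where $\sigma>0$ is chosen so that $\xi=\xi_i$ has variance 1 for uniform $i$. The law of $\xi$ is symmetric and bounded, and depends only on $m$ and the case. Also $G/l\le\Lambda^2\sigma^2\le G$.

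In an epoch with $h=h_k$, put $\rho_1=\theta^2\sigma\sqrt h$ and $\rho_{j+1}=\theta^2\rho_j/\sqrt{\nu_j}$. Define

$$Y_0=\frac{\theta v_0}{\sigma\sqrt h},\qquad Y_j=\frac{\nu_jv_j}{\theta\rho_j}\ (j\ge1),\qquad U_1=-\frac{r_1}{\rho_1},\qquad U_j=\frac{u_j+\theta v_j}{\rho_j}\ (j\ge2),$$

and let $X=(Y_0,U_1,Y_1,\dots,U_m,Y_m)$. Let $\chi(x)=x$ for $x\ge0$ and $\chi(x)=2x$ for $x<0$. Put

$$p_1=\begin{cases}-\chi(U_1)&\text{in Case H},\\-U_1&\text{in Case R},\end{cases}\qquad p_j=Y_{j-1}-U_j=\frac{r_j}{\rho_j}\quad(j\ge2).$$

We give every level-$j$ round three slots: a compulsory update of $A_j$, an optional update of $A_j$, and an update of $B_j$. Expectations are taken at a given slot, so times are deterministic in Case R too.

A *remainder* is a random variable $\omega$ with

$$|\omega|\le C|X|,\qquad \big|\mathbb E[\omega\mid\text{past}]\big|\le C\theta|X|,$$

where $X$ is the state before the operation. Different occurrences of $\omega$ may differ.

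**Lemma 1.** *The updates act as follows and leave the other coordinates of $X$ unchanged:*

$$\begin{aligned}
A_j:\quad&U_j\leftarrow U_j+h(p_j+\omega),\\
B_j:\quad&Y_j\leftarrow Y_j+h\nu_j(p_j-Y_j+\omega),\qquad U_j\leftarrow U_j+\mathbf 1_{j=1}\sqrt h\,\xi+h\omega,\\
B_1\text{ also}:\quad&Y_0\leftarrow Y_0-\theta\sqrt h\,\xi+h\nu_0(-Y_0+\omega).
\end{aligned}\tag{6}$$

*The change of scale at the end of an epoch adds $h\omega$ to each $U_j$ and $h\nu_j\omega$ to each $Y_j$.*

*Proof.* Put $p_{m+1}=0$. Differentiating (4) gives, for $j\ge1$,

$$\partial_{u_j}F=-\rho_jp_j,\qquad\partial_{v_j}F=\theta\rho_j(Y_j-p_j+\theta^2p_{j+1}),\qquad\partial_{v_0}F=\theta\sigma\sqrt h\,(Y_0+\theta^3p_1).$$

The regularizer contributes to $\Lambda^{-1}\nabla f_i$ the terms

$$\lambda u_j=\rho_j\Big(\lambda U_j-\frac{\theta^2\lambda}{\nu_j}Y_j+\mathbf 1_{j=1}\frac\lambda\theta Y_0\Big),\qquad\lambda v_j=\theta\rho_j\frac\lambda{\nu_j}Y_j,\qquad\lambda v_0=\theta\sigma\sqrt h\frac\lambda{\nu_0}Y_0.$$

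By (5), these are at most $C\theta|X|$ times the respective scales $\rho_j$, $\theta\rho_j$ and $\theta\sigma\sqrt h$.

For any coordinate $x$, the loss part of $\Lambda^{-1}\partial_xf_i$ differs from its value at $w=0$ by at most $l\,|\partial_xe_i|\,|e_i(w)-e_i(0)|$. This is at most

- $l|r_j|$ for $x=u_j$;
- $l\max\{\theta|r_j|,\ \nu_j|v_j|,\ \theta\sqrt{\nu_j}|r_{j+1}|\}$ for $x=v_j$ with $j\ge1$, where $r_{m+1}=0$;
- $l\theta^2\max\{|v_0|,|r_1|\}$ for $x=v_0$.

Each of these is at most $C|X|$ times the respective scale. Since $\nabla f_i$ averages to $\nabla f$, we obtain

$$\frac{\partial_{u_j}f_i}\Lambda=\rho_j(-p_j+\omega),\qquad\frac{\partial_{v_j}f_i}\Lambda=\theta\rho_j(Y_j-p_j+\omega),\qquad\frac{\partial_{v_0}f_i}\Lambda=\sigma\xi+\theta\sigma\sqrt h\,(Y_0+\omega).$$

This gives the rules for $A_j$, $Y_j$ and $Y_0$. The step in $v_j$ changes $U_j$ by $h\theta^2(p_j-Y_j+\omega)=h\omega$. The step in $v_0$ changes $U_1$ by $\sqrt h\,\xi+h\theta(Y_0+\omega)=\sqrt h\,\xi+h\omega$.

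The change of scale multiplies $X$ by $\sqrt{h_k/h_{k+1}}$, which lies in $[1,1+\lambda h_k]$ by (3). The last claim now follows from $\lambda\le\theta\nu_j\le\theta$. ∎

The *model* $\widetilde X$ starts at zero and follows (6) with every $\omega$ set to zero and no change of scale. It uses the same schedule and the same samples. In particular $\widetilde U_1$ is a function of past samples, which completes the definition of the schedule in Case R.

An update of $A_1$ multiplies $|\widetilde U_1|$ by at most $1-h$, and an update of $B_1$ adds $h$ to its second moment. Since $(1-h)^2+h\le1$, we always have $\|\widetilde U_1\|_2\le1$. Likewise $\|\widetilde Y_0\|_2\le1$.

For $j\ge1$, $\widetilde Y_j$ is a deterministic convex combination of zero and past values of $\widetilde p_j$. Similarly, $\widetilde U_{j+1}$ is such a combination of zero and past values of $\widetilde Y_j$. Induction on $j$ gives

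$$\|\widetilde U_j\|_2,\ \|\widetilde Y_j\|_2,\ \|\widetilde p_j\|_2\ \le\ M:=2^m.\tag{7}$$

**Lemma 2.** *If $\theta$ is small enough, then $\|X-\widetilde X\|_2\le C\theta$ at all times.*

*Proof.* Fix a finite horizon, and let $S<\infty$ be the maximum of $\|X\|_2$ up to it. We show that each coordinate $E$ of $X-\widetilde X$ satisfies $\|E\|_2\le C\theta S$. We use induction in the order $Y_0,U_1,Y_1,\dots,U_m,Y_m$.

Put $s=h$ for a coordinate $U_j$ and $s=h\nu_j$ for a coordinate $Y_j$. The terms in $\xi$ cancel, so every operation on the coordinate has the form

$$E^+=(1-a's)E+s(d+\omega).$$

Here $a'\in[0,2]$ and $d$ are determined by the past, and $|d|$ is at most twice the sum of the absolute errors in earlier coordinates. By the induction hypothesis and $s\le\theta^2$, there is $R=C\theta S$ such that

$$\big\|d+\mathbb E[\omega\mid\text{past}]\big\|_2\le R,\qquad s\|\omega\|_2^2\le R^2.$$

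The centered part of $\omega$ is orthogonal to the past. Hence every operation satisfies

$$\|E^+\|_2^2\le(\|E\|_2+sR)^2+sR^2\le(1+s/6)\|E\|_2^2+8sR^2.$$

We have $a'\ge1$ for $U_j$ in the compulsory slot of $A_j$, for $Y_j$ in the slot of $B_j$, and for $Y_0$ in the slot of $B_1$. In that slot,

$$\|E^+\|_2^2\le\big((1-s)\|E\|_2+sR\big)^2+sR^2\le(1-s)\|E\|_2^2+2sR^2.$$

Count the change of scale as part of the last round of each level in the epoch. A round of the coordinate's level then contains one operation of the second kind and at most three others that affect it. Over such a round,

$$\|E^+\|_2^2\le e^{-s/2}\|E\|_2^2+CsR^2.$$

Since $E$ starts at zero, $\|E\|_2\le CR$ throughout. This completes the induction.

With (7) we get $S\le C+C\theta S$. For small $\theta$ this bounds $S$ by a constant independent of the horizon. ∎

Let $\beta=1/((2+\sqrt2)\sqrt\pi)$.

**Lemma 3.** *There are $P\ge1$ and $h'\in(0,1/2]$, depending only on the law of $\xi$, with the following property. Let $a\in\{1,2\}$, and let $0<h_i\le h'$ with $\sum_ih_i\in[P,P+h']$. Consider*

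$$Z_{i+1}=\Psi_i(Z_i)+\sqrt{h_i}\,\xi^{(i)},$$

*where $\mathbb E|Z_0|\le1$ and the $\xi^{(i)}$ are independent copies of $\xi$. Suppose each $\Psi_i$ is deterministic and $(1-h_i)$-Lipschitz, with $|\Psi_i(x)-x+ah_i\chi(x)|\le4h_i^2|x|$. Then the final value has mean within $\beta/10$ of $\beta/\sqrt a$.*

*Proof.* The diffusion $dZ=-a\chi(Z)\,dt+dW$ has stationary density proportional to $e^{-ax^2}$ for $x\ge0$ and to $e^{-2ax^2}$ for $x<0$. Direct integration shows that this law has mean $\beta/\sqrt a$ and first absolute moment below 1. Two solutions driven by the same Brownian motion contract at rate at least 1. So the solution started at zero has, at time $P$, a mean within $e^{-P}$ of $\beta/\sqrt a$.

In the recursion, replacing $Z_0$ by zero changes the final mean by at most $e^{-P}$. Fix $P$ with $2e^{-P}\le\beta/20$. It remains to show that, along any sequence of such recursions with $Z_0=0$ and $h'\to0$, the final mean tends to that of the diffusion at time $P$.

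We use the invariance principle for triangular arrays (Prokhorov, 1956). For bounded, centered, independent and identically distributed $\xi^{(i)}$ of variance 1, it states that the polygon with vertices $(\sum_{i<k}h_i,\sum_{i<k}\sqrt{h_i}\,\xi^{(i)})$ converges in law to Brownian motion as $\max_i h_i\to0$, uniformly on bounded intervals. We add steps so that the polygon covers $[0,P+1]$.

By Skorokhod representation we may take the convergence to be almost sure. The noise is additive and $\chi$ is Lipschitz, so Gronwall's inequality gives uniform convergence of the interpolated recursion to the diffusion. Finally, $\mathbb EZ_i^2\le1$ because $(1-h_i)^2+h_i\le1$. Hence the means converge too. ∎

**Lemma 4.** *Let $y_{i+1}=(1-\nu h_i)y_i+\nu h_ix_i$ for $i$ in a finite interval $I$, where $\nu,h_i>0$ and $\nu h_i\le1$. Suppose that $R\ge0$ and $\sum_{i\in J}h_i(x_i-x)\ge-R$ for every final segment $J$ of $I$. Then*

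$$y_{\rm end}\ge x+(y_{\rm start}-x)\prod_{i\in I}(1-\nu h_i)-\nu R.$$

*Proof.* Unrolling the recursion gives the first two terms plus $\nu\sum_i\pi_ih_i(x_i-x)$, where $\pi_i=\prod_{k\in I,\,k>i}(1-\nu h_k)$. The sequence $\pi_i$ is nonnegative and increases to 1. It is therefore a convex combination of indicators of final segments, and the sum is at least $-R$. ∎

Changing all signs gives the corresponding upper bound.

For a level-$j$ round, let $\bar p$ be the mean of $\widetilde p_j$ just before the update of $B_j$. For a set $I$ of consecutive level-$j$ rounds, let $\Sigma(I)$ be the sum of $h\bar p$ over $I$.

**Lemma 5.** *One can choose $P_j$, $\alpha_j$, $h_*$ and constants $c_j\in(0,1]$, $C_j\ge1$, all depending only on $m$ and the case, so that the following holds. For every $N\ge1$, all durations $h_k\le h_*$, and every set $I$ of consecutive level-$j$ rounds,*

$$\Sigma(I)\ge c_j|I|-C_j\quad\text{if all are on},\qquad\Sigma(I)\le\frac{c_j}4|I|+C_j\quad\text{if all are off}.\tag{8}$$

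*Proof.* We choose the constants level by level. At the end we take $h_*\le h'$ so small that $3Mh_*\le c_j/4$ for every $j$. We always take $C_j\ge3M$.

*Step 1: one round.* An update of $A_j$ adds $h\widetilde p_j$ to $\widetilde U_j$ and changes $\widetilde p_j$ by at most $2h|\widetilde p_j|$. An update of $B_j$ leaves $\mathbb E\widetilde U_j$ unchanged. By (7), a round whose value of $a$ is deterministic satisfies

$$\Big|h\bar p-\frac{\mathbb E\widetilde U_j^{\rm end}-\mathbb E\widetilde U_j^{\rm start}}a\Big|\le3Mh^2.\tag{9}$$

Off rounds have $a=1$, so for them the sum telescopes and $\Sigma(I)\le2M+3Mh_*|I|$. This proves the second half of (8).

*Step 2: alternating phases.* Suppose there are $\zeta_j$ and $\delta_j\in(0,1]$ such that, at the end of every complete level-$j$ phase,

$$\mathbb E\widetilde U_j\ge\zeta_j+\delta_j\quad\text{if }a=1,\qquad\mathbb E\widetilde U_j\le\zeta_j\quad\text{if }a=2.\tag{10}$$

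Sum the fractions in (9) by parts over a set $I$ of consecutive on rounds. The two ends contribute at least $-2M$. A switch from $a=1$ to $a=2$ contributes $\frac12\mathbb E\widetilde U_j$, and a switch back contributes $-\frac12\mathbb E\widetilde U_j$. Every switch ends a complete phase, so two successive switches contribute at least $\delta_j/2$.

A phase has duration at most $2P_j$, so $I$ contains at least $|I|/(2P_j)-1$ switches. These form at least $|I|/(4P_j)-1$ successive pairs, with at most one left over. Hence

$$\Sigma(I)\ge\Big(\frac{\delta_j}{8P_j}-3Mh_*\Big)|I|-3M.$$

Thus (10) implies (8) with $c_j=\delta_j/(16P_j)$ and $C_j=3M$.

*Step 3: level 1.* Take $P_1=P$ from Lemma 3.

In Case H, the $a$ updates of $A_1$ in a round multiply $\widetilde U_1$ by $(1-h)^a$ if it is nonnegative, and by $(1-2h)^a$ otherwise. This map satisfies the hypotheses of Lemma 3. Applying the lemma to a complete phase gives (10) with $\zeta_1=0.81\beta$ and $\delta_1=0.09\beta$.

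In Case R, put $Z=-\widetilde U_1=\widetilde p_1$. In an on round, the updates of $A_1$ multiply $Z$ by $1-h$ if $Z\ge0$, and by $(1-h)^2$ otherwise. This map satisfies the hypotheses of Lemma 3 with $a=1$.

Consider a round that is preceded within $I$ by duration at least $P$. Apply the lemma to the shortest stretch of duration at least $P$ immediately before it. This gives $\mathbb EZ\ge0.9\beta$ at the start of the round, so $\bar p\ge0.9\beta-2h\ge\beta/2$. The other rounds of $I$ have total duration at most $P+1$ and satisfy $\bar p\ge-1$. Thus (8) holds with $c_1=\beta/2$ and $C_1=2(P+1)+3M$.

*Step 4: from level $j$ to level $j+1$.* Set $\alpha_j=c_j/(16C_j)$, and choose $P_{j+1}\ge1$ with

$$2Me^{-\alpha_jP_{j+1}/2}\le c_j/16.$$

Consider a complete level-$(j+1)$ phase, and a round that ends at duration $s$ from the start of this phase. When $A_{j+1}$ updates in that round, the level-$j$ rounds of the phase so far have total duration $Ns$. They are all on if the phase has $a=1$, and all off if it has $a=2$.

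Apply Lemma 4 to $\mathbb E\widetilde Y_j$, using (7), (8), $\nu_jNs=\alpha_js$ and $\nu_jC_j\le c_j/16$. For $s\ge P_{j+1}/2$ we obtain

$$\mathbb E\widetilde Y_j\ge\tfrac78c_j\quad\text{if }a=1,\qquad\mathbb E\widetilde Y_j\le\tfrac38c_j\quad\text{if }a=2.$$

The rounds with $s\ge P_{j+1}/2$ have total duration at least $P_{j+1}/2$. Each applies $\widetilde U_{j+1}\leftarrow(1-h)\widetilde U_{j+1}+h\widetilde Y_j$ at least once. At the end of the phase, $\mathbb E\widetilde U_{j+1}$ therefore obeys the same bounds up to an error of $2Me^{-P_{j+1}/2}\le c_j/16$. This gives (10) with $\zeta_{j+1}=c_j/2$ and $\delta_{j+1}=c_j/4$, and Step 2 completes the induction. ∎

With these lemmas we can prove the theorem.

*Proof of Theorem 1.* We first check the assumptions. Assumptions 1, 3 and 5 and the value of the initial gap hold by construction. Since $\|\nabla e_i\|^2\le3$ and the copies use disjoint coordinates, each $\nabla f_i$ is Lipschitz with constant $3l\Lambda+\mu\le L_{\max}$.

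For Assumption 4, merge the one or two updates of $A_j$ in each level-$j$ round into a single letter. The resulting sequence is periodic. A period contains every worker at least once and at most $N^{m-1}$ times. Each $K(t)$ lies within one period's worth of letters, so it contains each worker at most $2N^{m-1}\le\eta$ times.

Let $\Pi_k=\prod_{i<k}(1-\mu\gamma_i)$. Since $B_m$ updates once per epoch, $z^k=\Pi_k\sqrt{2\Delta/\mu}$. Level $m$ is always on, and $\nu_mh_i\ge\mu\gamma_i$. By Lemmas 2, 4 and 5, at the start of epoch $k$,

$$\mathbb EY_m\ge c_m(1-\Pi_k)-\nu_mC_m-C\theta\ge c_m\big(\tfrac12-\Pi_k\big),\tag{11}$$

where the last step holds for small $\theta$ by (5).

At that time $v_m=\Gamma_kY_m$, where $\Gamma_k=\theta\rho_m/\nu_m$. The definitions give

$$\mu\Gamma_k^2=\frac{\theta^{4m+6}}{2\alpha_1\cdots\alpha_{m-1}}\,\Lambda^2\sigma^2\,\kappa\,\gamma_kN^{m-1}.\tag{12}$$

The first factor is at most $1/2$. Moreover $\Lambda^2\sigma^2\le G$, $\kappa\gamma_k\le2/\mu$ and $N^{m-1}\le\eta$. Hence $n\mu\Gamma_k^2\le\eta qG/\mu\le\Delta$, which implies $\sqrt n\,\Gamma_k\Pi_k\le z^k$.

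Let $V(w)$ be $2z$ plus $n^{-1/2}$ times the sum of the weights $v_m$ of the $n$ copies. This is a linear functional of norm $\sqrt5$. By (11), for every $k\le T$,

$$\mathbb EV(w^k)\ge z^k+\frac{c_m}2\sqrt n\,\Gamma_k\ge z^T+\frac{c_m}2\sqrt n\,\Gamma_T.$$

The same lower bound holds for $V(\mathbb E\bar w)$. Jensen's inequality and strong convexity give

$$\mathbb Ef(\bar w)-f^*\ge f(\mathbb E\bar w)-f^*\ge\frac\mu{10}V(\mathbb E\bar w)^2\ge\frac{\Delta\Pi_T^2}5+\frac{c_m^2}{40}\,n\mu\Gamma_T^2.$$

Finally substitute (12), together with $n\ge q/(4m)$, $\Lambda^2\sigma^2\ge G/l$ and

$$N^{m-1}\ge2^{-m}\theta^{4(m-1)}\min\{\eta,\kappa^{m-1}\}.$$

Taking the smaller $c$ and the larger $\kappa_0$ of the two cases finishes the proof. ∎

### Appendix B: Proof of Theorem 2

We begin with a lemma that limits the movement during an epoch.

**Lemma 6.** *Let $\gamma\le\bar\gamma$, $w=w^k$ and $Q=\sqrt G+L\|w-w^*\|$. Every update $t$ of epoch $k$ satisfies*

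$$\|g_t\|\le3Q,\qquad\|w_t-w\|\le3\gamma HQ,\qquad\|\widehat w_t-w\|\le3\gamma HQ.$$

*Proof.* Let $Q_t=\sqrt G+L\|w_t-w^*\|$, and note that $\gamma LH\le1/8$. We show by induction that $\|g_t\|\le2Q_t$.

If this holds before time $t$, then $|Q_{u+1}-Q_u|\le2\gamma LQ_u$ for $u<t$. So any two of $Q_0,\dots,Q_t$ whose indices are at most $H$ apart differ by a factor of at most $(1-2\gamma L)^{-H}\le4/3$. Therefore

$$\|g_t\|\le Q_t+L\|\widehat w_t-w_t\|\le Q_t+\tfrac83\gamma L\tau Q_t\le2Q_t.$$

An epoch has at most $\eta q$ updates. It follows that $\|g_u\|\le3Q$ for $\max\{0,t_k-\tau\}\le u<t_{k+1}$. Both $w_t-w$ and $\widehat w_t-w$ are signed sums of at most $H$ of these updates. ∎

*Proof of Theorem 2.* Condition on the history up to the start of epoch $k$. Put $e=f(w)-f^*$ and $\delta=3\gamma HLQ$.

For an update $t$ of this epoch, made by worker $\ell$, both $\nabla_\ell f(w_t)$ and $\nabla_\ell f(\widehat w_t)$ lie within $\delta$ of $\nabla_\ell f(w)$. Their inner product is thus at least $\frac12\|\nabla_\ell f(w)\|^2-3\delta^2$. Block smoothness gives

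$$\begin{aligned}\mathbb E[f(w_{t+1})\mid\text{past}]&\le f(w_t)-\frac\gamma2\|\nabla_\ell f(w)\|^2+3\gamma\delta^2+\frac92\gamma^2L_{\max}Q^2\\&\le f(w_t)-\frac\gamma2\|\nabla_\ell f(w)\|^2+5\gamma^2L_{\max}Q^2,\end{aligned}$$

because $54\gamma H^2L^2\le L_{\max}$.

Whether update $t$ belongs to the epoch is known before $i_t$ is drawn, so we may sum over the epoch. Every worker appears, and $\|\nabla f(w)\|^2\ge2\mu e$. Using also $Q^2\le2G+4L^2e/\mu$ and $\gamma\le\bar\gamma$, we obtain

$$\mathbb Ef(w^{k+1})-f^*\le(1-\gamma\mu)e+5\gamma^2\eta qL_{\max}Q^2\le\Big(1-\frac{\gamma\mu}2\Big)e+10\gamma^2\eta qL_{\max}G.$$

Iterating this inequality proves the theorem. ∎

### Appendix C: Proof of Theorem 3

We use the weighted averaging argument of Stich (2019), with a distance adapted to the speeds.

*Proof of Theorem 3.* Keep the notation and the conditioning of Appendix B, and put $R=\|w-w^*\|$. Writing $[\,\cdot\,]_\ell$ for block $\ell$, define

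$$\Phi(w)=\sum_\ell\frac{\|[w-w^*]_\ell\|^2}{n_\ell}\le R^2.$$

Let $S_\ell$ be the sum of the $n_\ell$ stochastic gradients used by worker $\ell$ in the epoch. Then

$$\Phi(w^{k+1})=\Phi(w)-2\gamma\sum_\ell\frac{\langle[w-w^*]_\ell,S_\ell\rangle}{n_\ell}+\gamma^2\sum_\ell\frac{\|S_\ell\|^2}{n_\ell}.$$

By Lemma 6, $\mathbb ES_\ell/n_\ell$ lies within $\delta$ of $\nabla_\ell f(w)$. By strong convexity, the mean of the linear term is at most

$$-2\gamma e-\gamma\mu R^2+2\gamma\sqrt q\,\delta R\le-2\gamma e-\tfrac34\gamma\mu R^2+4\gamma q\delta^2/\mu.$$

Each $g_t$ is the sum of the martingale difference $\nabla_\ell f_{i_t}(w^*)$ and a vector of norm at most $LR+\delta$. So the mean of the quadratic term is at most

$$2\gamma^2qG+4\gamma^2\eta q(L^2R^2+\delta^2).$$

We have $\gamma\eta\le1/\mu$ and $\delta^2\le18\gamma^2H^2L^2(G+L^2R^2)$. Hence the terms in $\delta^2$ total at most $8\gamma q\delta^2/\mu\le\gamma^2q(G+L^2R^2)$. Since $5\gamma\eta qL^2\le\mu/4$, we conclude that

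$$\mathbb E\Phi(w^{k+1})\le(1-\gamma\mu/2)\,\Phi(w)-2\gamma e+3\gamma^2qG.$$

Take full expectations, multiply by $(1-\gamma\mu/2)^{T-1-k}$, and sum over $k<T$. The terms in $\Phi$ telescope. The weights sum to at least $1/(\gamma\mu)$ because $T\ge2/(\gamma\mu)$. The theorem now follows from $\Phi(w^0)\le2\Delta/\mu$ and the convexity of $f$. ∎
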